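\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,bm,natbib}
\usepackage[margin=.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Var}{{\rm Var}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\e}{\varepsilon}
\newcommand{\bT}{\overline T}
\newcommand{\hV}{\widehat V}
\begin{document}

\title{When Does Within-Cluster Resampling Work?\\ A Characterization for Stable Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Within-cluster resampling turns a statistic for independent data into one for clustered data with informative cluster size. Call it valid if the averaged statistic is asymptotically normal and the Hoffman-type variance estimator is ratio consistent. We determine exactly when it is valid in every design in which averaging does not reduce the order of the variance. The standardized statistic is only assumed to be stable, in the sense that replacing a small fraction of the data changes it little in mean square. Validity holds if and only if the statistic satisfies a Lindeberg condition and is asymptotically uncorrelated with products of centered statistics from disjoint subsamples. It is also equivalent to consistency of the variance estimator in the designs whose clusters consist of one or two independent observations. Under the Lindeberg condition, asymptotic normality for independent data suffices for $U$-statistics of fixed order, and more generally whenever the Hoeffding variance components decay faster than every Poisson law. This threshold is sharp, and with no decay assumption the asymptotic size of the test can be arbitrarily close to one. The Wilcoxon-Mann-Whitney effect and the runs test serve as applications.
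\end{abstract}

\section{Introduction}\label{sec:intro}

Within-cluster resampling (WCR), due to \citet{HSW}, is a basic tool for marginal inference under informative cluster size (ICS). One observation is drawn at random from each cluster, and an estimator $\widehat\theta^*$ and a variance estimator $\widehat\sigma^{*2}$ meant for independent data are computed from the draw. With $\bm C$ denoting the full data, inference is based on
\begin{equation}\label{eq:wcr}
\widehat\theta=E(\widehat\theta^*\mid\bm C)\quad\text{and}\quad
\widehat{\Var}_H=E(\widehat\sigma^{*2}\mid\bm C)-\Var(\widehat\theta^*\mid\bm C).
\end{equation}
No model is needed for the dependence within a cluster or for the relation between its size and its outcomes.

\citet{HSW} justified \eqref{eq:wcr} for generalized linear models, and \citet{WDS} connected it with weighted estimating equations. \citet{FPL} proposed it, under the name multiple outputation, for any approximately normal estimator, and gave sufficient conditions for normality of the average. \citet{DS} applied WCR to rank-sum tests. \citet{LH} applied it to the Wilcoxon-Mann-Whitney (WMW) effect. They studied tests of the form \eqref{eq:wcr} by simulation and noted that $\widehat{\Var}_H$ can be negative. The justifications known to us, up to the recent one in \citet{Visser}, rest on a first-order expansion of the statistic. They do not cover statistics that are asymptotically normal without being asymptotically linear, and they give no necessary condition.

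This article answers the general question of which statistics can be resampled within clusters. We assume only that the standardized statistic $T$ is stable (Condition \ref{c:stable}), and we consider designs in which the variance of its WCR average does not vanish. Validity means asymptotic normality of the average together with ratio consistency of the variance estimator. Theorem \ref{t:main} shows that the following are equivalent.
\begin{itemize}
\item WCR is valid whatever the within-cluster dependence and however informative the cluster size.
\item The variance estimator is ratio consistent whenever each cluster is, at random, a single observation or a pair of independent observations.
\item $T$ satisfies a Lindeberg condition and is asymptotically uncorrelated with products of centered statistics computed from disjoint subsamples.
\end{itemize}
The second statement involves no normality, no dependence and no ICS, yet it implies the first. We also show that, under the Lindeberg condition, asymptotic normality of $T$ is enough if its Hoeffding variance components decay faster than every Poisson law, and that Poisson decay at any given rate is not enough.

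Several tools are borrowed. The passage to Gaussian variables follows the invariance principle of \citet{MOO} and \citet{Mossel}. Sufficiency then rests on the theorems of \citet{NP} and \citet{PT}; see \citet{DP} for $U$-statistic versions. The idea of writing a Gaussian polynomial as a polynomial in nearly normal ones is due to \citet{Kane}, \citet{DeS} and \citet{HMP}. The main new step is necessity, which we derive from a rigidity property of functions with constant conditional variance (Proposition \ref{p:rigid}). The question itself parallels the one asked of the bootstrap by \citet{Mammen}.

Section \ref{sec:mot} gives an example in which WCR fails. Section \ref{sec:est} introduces the model and the conditions, and Section \ref{sec:test} states the theorems. Rank statistics are treated in Section \ref{sec:rank}, and Section \ref{sec:con} concludes. The proofs are in the Supplementary Material.

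\section{Failure of Within-Cluster Resampling}\label{sec:mot}

Let each cluster consist of two independent observations. Each observation has a continuous outcome and a group label given by an independent fair coin. Let $W_1$ and $W_2$ be the standardized WMW statistics computed from the first and second halves of a resample. A split-sample test, which chooses the direction of the effect on one half and tests it on the other, uses
$$T={\rm sign}(W_1)\,W_2\dto N(0,1).$$
In the limit $W_j=\zeta_j+\eta_j$, where the four variables are independent $N(0,1/2)$, $\zeta_j$ is determined by the data and $\eta_j$ by the resampling. Put $U=2\Phi(\sqrt2\zeta_1)-1$, which is uniform on $(-1,1)$, and $\xi=\sqrt2\zeta_2$. By the remark following Proposition \ref{p:avg},
$$\big(E(T\mid\bm C),\ 1-\Var(T\mid\bm C)\big)\dto\Big(\frac{U\xi}{\sqrt2},\ \frac{1-(1-U^2)\xi^2}{2}\Big).$$
The average is not asymptotically normal. The variance estimate remains random, and it is negative with limiting probability
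$$E\big[(1-\xi^{-2})^{1/2};\,|\xi|>1\big]=e^{-1/2}-\sqrt{2\pi}\,\Phi(-1)\approx0.21.$$
Neither dependence nor ICS is present. The failure is caused by the product in $T$. We shall see that products and violations of the Lindeberg condition are the only possible causes for a stable statistic.

\section{Estimation}\label{sec:est}

\subsection{Designs and the Resampling Estimator}

Let $\bm X=(X_1,\ldots,X_n)$ have independent coordinates with laws $P_1,\ldots,P_n$ on standard Borel spaces. An observation may include a group label and covariates. All objects may depend on $n$, and limits are taken as $n\to\infty$. Throughout, $T=T(\bm X)$ is a square-integrable statistic with
$$E(T)\to0\quad\text{and}\quad E(T^2)\to1.$$

A \emph{design} is a law for independent clusters $C_i=(X_{i1},\ldots,X_{im_i})$, with random sizes $m_i\ge1$, whose empirical measures $\mu_i=m_i^{-1}\sum_j\delta_{X_{ij}}$ satisfy $E(\mu_i)=P_i$. Every model of independent clusters is a design for suitable $P_i$. Given $\bm C=(C_1,\ldots,C_n)$, a resample $\bm X^*$ has law $\bigotimes_i\mu_i$. Unconditionally it has the law of $\bm X$. Define
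$$\bT=E\{T(\bm X^*)\mid\bm C\},\qquad \hV=1-\Var\{T(\bm X^*)\mid\bm C\},\qquad v_n=\Var(\bT).$$
This is \eqref{eq:wcr} on a standardized scale. Indeed, if $T=(\widehat\theta^*-\theta)/\sigma_n$ and $E|\widehat\sigma^{*2}/\sigma_n^2-1|\to0$, then $\bT=(\widehat\theta-\theta)/\sigma_n$ and $\widehat{\Var}_H/\sigma_n^2=\hV+o_p(1)$.

A design is \emph{nondegenerate} if $\liminf v_n>0$. WCR is \emph{valid} in such a design if
$$\bT/\sqrt{v_n}\dto N(0,1)\quad\text{and}\quad \hV/v_n\pto1.$$
The interval $\widehat\theta\pm z_{1-\alpha/2}\widehat{\Var}_H^{1/2}$ then has limiting coverage $1-\alpha$.

Let $\bm X'$ be an independent copy of $\bm X$. In the \emph{elementary design} $\mathcal E_t$, $0<t\le1$, cluster $i$ is $(X_i,X_i')$ with probability $t$ and $(X_i)$ otherwise, independently of everything else.

\subsection{Properties of the Statistic}

Write $\|\cdot\|$ for the $L^2$ norm. Let $E_i$ denote integration over $X_i$, and put $D_i=I-E_i$. The Hoeffding decomposition is $T=\sum_AT^{(A)}$, where $T^{(A)}=\prod_{i\in A}D_i\prod_{i\notin A}E_i\,T$ for $A\subset\{1,\ldots,n\}$. Its component of order $k$ is $T_k=\Pi_kT=\sum_{|A|=k}T^{(A)}$.

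\begin{condition}[Stability]\label{c:stable}
If $\bm X^{\e}$ is obtained by replacing each $X_i$ with $X_i'$ independently with probability $\e$, then
$$\lim_{\e\downarrow0}\limsup_n\|T(\bm X)-T(\bm X^\e)\|=0.$$
\end{condition}

\begin{condition}[Lindeberg]\label{c:lind}
For all $k\ge1$ and $\e>0$,
$$\sum_{i=1}^nE\big[(D_iT_k)^2;\,|D_iT_k|>\e\big]\to0.$$
\end{condition}

Condition \ref{c:stable} is the noise stability of \citet{BKS}. Since $\|T(\bm X)-T(\bm X^\e)\|^2=2\sum_k\{1-(1-\e)^k\}\|T_k\|^2$, it is equivalent to
\begin{equation}\label{eq:tight}
\lim_{r\to\infty}\limsup_n\sum_{k>r}\|T_k\|^2=0.
\end{equation}
Condition \ref{c:lind} says that no single observation matters. It is not assumed in Theorem \ref{t:main}, which shows that it is necessary.

The amount of product structure in $T$ is measured by
$$\delta_n=\sup\big|E\{T(\bm X)\,u(\bm X_A)\,w(\bm X_{A^c})\}\big|,$$
where the supremum is over all $A$ and all $u,w$ with mean zero and variance at most one.

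These quantities can be controlled without computing the Hoeffding decomposition. Let $\Delta_iT$ be $T$ minus its value after $X_i$ is replaced with $X_i'$. Let $\bm J$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $\Delta_i\Delta_jT$.

\begin{proposition}\label{p:check}
\begin{itemize}
\item[(i)] Conditions \ref{c:stable} and \ref{c:lind} hold if, for every $b>0$, there are statistics $S$ with $\limsup\|T-S\|\le b$ such that
$$\sum_iE(\Delta_iS)^2=O(1)\quad\text{and}\quad\sum_iE\big[(\Delta_iS)^2;\,|\Delta_iS|>\e\big]\to0\ \text{ for all }\e>0.$$
\item[(ii)] Under Condition \ref{c:stable}, a design is nondegenerate if $m_i\le K$ for a constant $K$ and the members of each cluster are i.i.d.\ given its size and a latent variable. In particular, every $\mathcal E_t$ is nondegenerate.
\item[(iii)] $\delta_n\le\frac12(E\|\bm J\|_{\rm op}^2)^{1/2}$.
\end{itemize}
\end{proposition}

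Part (iii) is in the spirit of the second-order Poincar\'e inequalities of \citet{Chatterjee}.

\section{Hypothesis Test and Confidence Interval}\label{sec:test}

\subsection{Asymptotic Distribution}

We first describe the limit of WCR whether or not it is valid. Let $\xi=(\xi_j)$ be a finite or infinite sequence of independent $N(0,1)$ variables, with law $\gamma$.

\begin{theorem}[Gaussian Representation]\label{t:rep}
Assume Conditions \ref{c:stable} and \ref{c:lind}. Every subsequence contains a subsequence for which there are positive integers $(d_j)$ and a function $\Psi\in L^2(\gamma)$, with mean $0$ and variance $1$, such that $T\dto\Psi(\xi)$ and the following holds. For every design, along a further subsequence,
\begin{equation}\label{eq:lim}
(\bT,\hV)\dto\Big(E\{\Psi(\zeta+\eta)\mid\zeta\},\ 1-\Var\{\Psi(\zeta+\eta)\mid\zeta\}\Big),
\end{equation}
and $v_n$ tends to the variance of the first coordinate of the limit. Here $\zeta$ and $\eta$ are independent centered Gaussian sequences with covariances $\Sigma$ and $I-\Sigma$, for some $0\preceq\Sigma\preceq I$. For $\mathcal E_t$, the matrix $\Sigma$ is diagonal with entries $(1-t/2)^{d_j}$.
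\end{theorem}

The function $\Psi$ does not depend on the design. Dependence and ICS enter only through $\Sigma$. The coordinate $\xi_j$ stands for an asymptotically normal component of order $d_j$, so $\Psi$ can be linear even when $T$ is not asymptotically linear.

\subsection{Validity and the Hoffman-type Variance Estimator}

We call $T_k$ asymptotically normal if the L\'evy distance between its law and $N(0,\|T_k\|^2)$ tends to zero.

\begin{theorem}[Characterization]\label{t:main}
Under Condition \ref{c:stable}, the following are equivalent.
\begin{itemize}
\item[(i)] WCR is valid in every nondegenerate design.
\item[(ii)] $\hV/v_n\pto1$ in the elementary design $\mathcal E_t$ for every $t\in(0,1]$.
\item[(iii)] Condition \ref{c:lind} holds and $T_k$ is asymptotically normal for every $k\ge1$.
\item[(iv)] Condition \ref{c:lind} holds and $\delta_n\to0$.
\end{itemize}
\end{theorem}

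Statements (ii)--(iv) concern independent observations only. If WCR fails for a stable statistic in some nondegenerate design, it therefore already fails in a design with independent members and noninformative sizes. Clusters of size one are allowed in (i), so (ii) also forces $T$ itself to be asymptotically normal.

\subsection{Statistics Known Only to Be Asymptotically Normal}

Often a central limit theorem for independent data is all that is available. The next theorem shows when this is enough.

\begin{theorem}[Sharp Transfer of Normality]\label{t:transfer}
Put $\omega_k=\limsup_n\|T_k\|^2$.
\begin{itemize}
\item[(i)] Assume Conditions \ref{c:stable} and \ref{c:lind}, and that $(k!\,\omega_k)^{1/k}\to0$ as $k\to\infty$. Then WCR is valid in every nondegenerate design if and only if $T\dto N(0,1)$.
\item[(ii)] For every $c>0$ there is a symmetric statistic of i.i.d.\ observations that satisfies both conditions, with $T\dto N(0,1)$ and $(k!\,\omega_k)^{1/k}\to c$, such that $\liminf P(\hV<0)>0$ in $\mathcal E_1$.
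\end{itemize}
\end{theorem}

Part (i) covers every asymptotically normal $U$-statistic of fixed order that satisfies Condition \ref{c:lind}. Its kernel may be degenerate, weighted or dependent on $n$. With no decay assumption, the test can fail almost completely.

\begin{theorem}[Worst-Case Size]\label{t:size}
For all $\alpha,b\in(0,1)$ there are a symmetric statistic of i.i.d.\ observations, satisfying Conditions \ref{c:stable} and \ref{c:lind} and $T\dto N(0,1)$, and a nondegenerate design with clusters of size two, such that
$$\lim P\big(|\bT|>z_{1-\alpha/2}\hV^{1/2}\big)\ge1-b.$$
Moreover, $\hV$ is always positive and the conditional law of $T(\bm X^*)$ given $\bm C$ is asymptotically normal.
\end{theorem}

Thus a positive variance estimate and a normal-looking histogram of the resampled values do not certify the method. In the construction, $\hV$ is a stopping time and the WCR test becomes a repeated significance test.

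\section{Rank Statistics}\label{sec:rank}

Let the clusters be i.i.d.\ with a fixed law and no restriction on their size. Write an observation as $X=(Y,g)$, with outcome $Y$ and group indicator $g\in\{0,1\}$. Under $P=E(\mu_1)$, assume $\pi=P(g=1)\in(0,1)$. Let $F_1$ and $F_2$ be the normalized distribution functions of $Y$ given $g=0$ and $g=1$. The WMW effect is $p=\int F_1dF_2$. Let $m_1^*$ and $m_2^*$ be the group sizes in a resample.

Let $\widehat p^*$ and $\widehat\sigma^{*2}$ be the estimators of \citet{BM}, set to $1/2$ and $0$ if $\min(m_1^*,m_2^*)<2$. Define $\widehat p$ and $\widehat{\Var}_H$ by \eqref{eq:wcr}, and put
$$\psi(y,g)=\frac{1-g}{1-\pi}\{1-F_2(y)-p\}+\frac g\pi\{F_1(y)-p\}.$$

\begin{corollary}\label{c:wmw}
If $\Var(\int\psi\,d\mu_1)>0$, then $(\widehat p-p)/\widehat{\Var}_H^{1/2}\dto N(0,1)$.
\end{corollary}

This justifies the test $\widehat Z$ of \citet{LH} for i.i.d.\ clusters. It belongs to the asymptotically linear case, where a first-order argument also works. The next statistic has an asymptotically negligible H\'ajek projection, so no such argument applies.

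\begin{corollary}\label{c:runs}
Suppose $F_1=F_2$ is continuous, and let $N$ be the number of runs of the group labels in the ordered resample \citep{WW}. Then WCR is valid in every nondegenerate design for
$$T=\frac{N-1-2m_1^*m_2^*/n}{2\pi(1-\pi)\sqrt n}.$$
\end{corollary}

\section{Summary and Conclusion}\label{sec:con}

For stable statistics, validity of WCR in all nondegenerate designs is a property of the statistic under independent sampling. It amounts to a Lindeberg condition and the absence of product structure, and both can be checked from first and second differences of the statistic. Under the Lindeberg condition, asymptotic normality guarantees validity for $U$-statistics of fixed order, but not for general statistics.

The results are qualitative and give no rates of convergence. They do not cover unstable statistics, or designs with $v_n\to0$, such as clusters of growing size with nearly independent members. We do not know whether a single value of $t$ suffices in Theorem \ref{t:main}(ii).

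\newpage
\begin{center}{\Large Supplementary Material}\end{center}
\appendix
\section{Proofs}

We use four published facts. The last three can be found in \citet{NPbook}.
\begin{itemize}
\item[(F1)] The projection $\Pi_k$ is bounded on $L^4$ by a constant depending only on $k$ \citep{Bourgain,Kwapien}. Unequal laws $P_i$ are covered by writing each $X_i$ as a function of a uniform variable.
\item[(F2)] If $u$ lies in the sum of the Wiener chaoses of order at most $k$, then $\|u\|_{L^q}\le(q-1)^{k/2}\|u\|$ for $q\ge2$.
\item[(F3)] Multiple Wiener integrals $u=I_k(\mathsf a)$ of fixed order, with symmetric kernels and bounded variances, are asymptotically normal if and only if the contractions satisfy $\|\mathsf a\otimes_l\mathsf a\|\to0$ for $0<l<k$ \citep{NP}.
\item[(F4)] Consider vectors of multiple Wiener integrals of fixed orders whose covariance matrices converge. If each coordinate is asymptotically normal, the vectors converge to the centered Gaussian law with the limiting covariance \citep{PT}.
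\end{itemize}

For $u$ in the $k$th chaos, let $\kappa(u)=\sup|E(uu'u'')|$. The supremum is over $0<l<k$ and over $u',u''$ of norm at most one in the chaoses of orders $l$ and $k-l$; it is zero when $k=1$. The product formula gives
\begin{equation}\label{eq:triple}
E\{I_k(\mathsf a)I_l(\mathsf b)I_{k-l}(\mathsf c)\}=k!\,\langle\mathsf a,\mathsf b\otimes\mathsf c\rangle .
\end{equation}
Regard $\mathsf a$ as an operator between tensors of orders $l$ and $k-l$. Then $\|\mathsf a\|^2$ and $\|\mathsf a\otimes_l\mathsf a\|^2$ are the sums of the second and fourth powers of its singular values. By \eqref{eq:triple}, $\kappa(u)$ is comparable to the largest of these singular values over all $l$. Hence the criterion in (F3) is equivalent to $\kappa(u)\to0$.

Call an array $(Y_i)_{i\le n}$ \emph{negligible} if $\sum_iEY_i^2=O(1)$ and $\sum_iE[Y_i^2;|Y_i|>\e]\to0$ for all $\e>0$. Given the first requirement, the second is equivalent to the existence of a decomposition
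\begin{equation}\label{eq:split}
Y_i=a_i+b_i,\qquad\sum_iEa_i^4\to0,\qquad\sum_iEb_i^2\to0.
\end{equation}
In one direction take $a_i=Y_iI(|Y_i|\le1)$. In the other use $Y_i^2I(|Y_i|>\e)\le16a_i^4/\e^2+4b_i^2$. Therefore linear operators that are uniformly bounded on both $L^2$ and $L^4$ preserve negligibility. These include conditional expectations, $D_i$ and, by (F1), $\Pi_k$. Since $\sum_i\|D_iT_k\|^2=k\|T_k\|^2$, Condition \ref{c:lind} says that $(D_iT_k)_i$ is negligible for each $k$.

Finally, let $\mathfrak H=\bigoplus_iL_0^2(P_i)$, where $L_0^2$ denotes the centered functions. A design defines a block-diagonal operator $R=\bigoplus_iR_i$ on $\mathfrak H$ by
$$\langle\phi,R_i\phi'\rangle=E\{\mu_i(\phi)\mu_i(\phi')\},\qquad \mu_i(\phi)=\int\phi\,d\mu_i .$$
By Jensen's inequality $0\preceq R\preceq I$. In $\mathcal E_t$ we have $R=(1-t/2)I$. Independence of the clusters gives
\begin{equation}\label{eq:vn}
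v_n=\sum_{A\ne\emptyset}\Big\langle T^{(A)},\Big(\bigotimes_{i\in A}R_i\Big)T^{(A)}\Big\rangle .
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:check}]
(i) The array $D_iS=E(\Delta_iS\mid\bm X)$ is negligible. Hence $\sum_kk\|S_k\|^2=\sum_i\|D_iS\|^2=O(1)$, which gives \eqref{eq:tight} for $S$. Also $D_iS_k=\Pi_kD_iS$ is negligible. Both properties pass to $T$ as $b\to0$, because $\sum_i\|D_i(T_k-S_k)\|^2\le k\|T-S\|^2$ and
$$(x+y)^2I(|x+y|>2\e)\le4x^2I(|x|>\e)+4y^2 .$$

(ii) Let $\nu$ be the conditional law of a member of cluster $i$. For $\phi\in L^2_0(P_i)$,
$$E\{\mu_i(\phi)^2\}=E\big[(1-m_i^{-1})\nu(\phi)^2+m_i^{-1}\nu(\phi^2)\big]\ge\|\phi\|^2/K.$$
By \eqref{eq:vn}, $v_n\ge\sum_{k\ge1}K^{-k}\|T_k\|^2$. By \eqref{eq:tight}, this has a positive lower limit.

(iii) Given $u=u(\bm X_A)$ and $w=w(\bm X_{A^c})$ as in the definition of $\delta_n$, put $\tilde u=\sum_{k\ge1}u_k/k$. Then $u=\sum_{i\in A}D_i\tilde u$ and $\sum_iE(\Delta_i\tilde u)^2=2\sum_k\|u_k\|^2/k\le2$. Define $\tilde w$ in the same way. Exchanging $X_i$ with $X_i'$ and $X_j$ with $X_j'$ shows that
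$$E(Tuw)=\sum_{i\in A,\,j\notin A}E\{T\,D_iD_j(\tilde u\tilde w)\}=\frac14E\sum_{i\in A,\,j\notin A}J_{ij}\,\Delta_i\tilde u\,\Delta_j\tilde w .$$
The vectors $(\Delta_i\tilde u)_{i\in A}$ and $(\Delta_j\tilde w)_{j\notin A}$ are independent. The Cauchy-Schwarz inequality therefore gives the bound $\frac14(E\|\bm J\|_{\rm op}^2)^{1/2}\sqrt2\sqrt2$.
\end{proof}

Theorem \ref{t:rep} needs three auxiliary propositions. Let $\bm X^{*1},\bm X^{*2},\ldots$ be resamples that are conditionally independent given $\bm C$, and let $\eta^1,\eta^2,\ldots$ be independent copies of $\eta$, independent of $\zeta$.

\begin{proposition}\label{p:avg}
Suppose that $T^2$ is uniformly integrable and that $(T(\bm X^{*l}))_{l\le q}\dto(\Psi(\zeta+\eta^l))_{l\le q}$ for every $q$. Then \eqref{eq:lim} holds, and $v_n$ tends to the variance of the first coordinate of the limit.
\end{proposition}

\begin{proof}
Let $Y$ be $T$ or $T^2$. Truncation at level $c$ and conditional independence give
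$$E\Big|\frac1q\sum_{l\le q}Y(\bm X^{*l})-E\{Y(\bm X^*)\mid\bm C\}\Big|\le\frac c{\sqrt q}+2E[|Y|;|Y|>c].$$
With $c=q^{1/4}$ this tends to zero as $q\to\infty$, uniformly in $n$. The same bound holds for the limit variables. Hence the first two conditional moments converge jointly in distribution. The variables $\bT^2\le E\{T(\bm X^*)^2\mid\bm C\}$ are uniformly integrable, so $v_n$ converges as stated.
\end{proof}

\noindent\emph{Remark.} Our counterexamples have the form $T=\Psi(\bm W)$. Here $\Psi$ is a function on $\mathbb R^m$ that is continuous almost everywhere and grows at most linearly. Up to an error tending to zero in $L^2$, $\bm W$ is a vector of normalized sums of bounded i.i.d.\ terms, with limit $N(0,I)$. Approximating $\Psi$ in $L^2(\gamma)$ by bounded Lipschitz functions verifies the hypothesis of Proposition \ref{p:check}(i). For i.i.d.\ clusters, the multivariate central limit theorem verifies the hypothesis of Proposition \ref{p:avg}, with $\Sigma$ the limiting covariance of $E\{\bm W(\bm X^*)\mid\bm C\}$.
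\medskip

Let $Z$ be an isonormal Gaussian process on $\mathfrak H$. The map
$$\prod_{i\in A}\phi_i(X_i)\longmapsto\prod_{i\in A}Z(\phi_i),\qquad\phi_i\in L^2_0(P_i),$$
extends to a linear isometry on $L^2(\bigotimes_iP_i)$. Let $f=f(Z)$ be the image of $T$. The image $f_k$ of $T_k$ lies in the $k$th chaos. Given a design, take independent isonormal processes $Z',Z_1'',Z_2'',\ldots$ and put
$$Z^l(\phi)=Z'(R^{1/2}\phi)+Z_l''\big((I-R)^{1/2}\phi\big).$$
Each $Z^l$ is isonormal, and its $k$th chaos is contained in the $k$th chaos of the joint process.

\begin{proposition}\label{p:inv}
Assume Condition \ref{c:lind}. For all $q,r$, every design, and every function $\varphi$ with bounded continuous derivatives of orders $0$ to $3$,
$$E\varphi\big((T_k(\bm X^{*l}))_{k\le r,\,l\le q}\big)-E\varphi\big((f_k(Z^l))_{k\le r,\,l\le q}\big)\to0 .$$
\end{proposition}

\begin{proof}
Write $D_iT_k=a_{ik}+b_{ik}$ as in \eqref{eq:split}. After applying $D_i\Pi_k$, we may assume that both terms lie in the range of $D_i\Pi_k$. For each $n$, condition on finite partitions of the coordinate spaces, chosen so fine that $T$ changes by at most $1/n$ in $L^2$. This operation commutes with $D_i$ and $\Pi_k$ and contracts $L^2$ and $L^4$. We may therefore assume that $T_k$, $a_{ik}$ and $b_{ik}$ are polynomials of degree at most $r$ in blocks $\bm Y_1,\ldots,\bm Y_n$, affine in each block. Here $\bm Y_i$ is a finite orthonormal vector of centered functions of $X_i$.

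The vectors $(\bm Y_i(X_i^{*l}))_{l\le q}$ are independent over $i$. They have the same means and covariances as the Gaussian vectors $(Z^l(\bm Y_i))_{l\le q}$. Replace the former by the latter, one index $i$ at a time, and expand $\varphi$ to second order about the point at which block $i$ is zero. The terms of order at most two have equal expectations before and after the replacement. The increment has coordinates $a_{ik}+b_{ik}$, evaluated at hybrid arguments, and the remainder is at most
$$C\min(|a+b|^2,|a+b|^3)\le8C(|a|^3+|b|^2),$$
where $a$ and $b$ collect these coordinates over $k$ and $l$.

For fixed $l$, a hybrid argument has independent blocks. Those in some set $B$ are distributed as $\bm Y_j$, and the others are standard Gaussian. Given the blocks in $B$, the second moment of a polynomial that is affine in each block is the same at the hybrid argument as at the original one. So $a_{ik}$ and $b_{ik}$ keep their second moments. By (F2), applied conditionally, the hybrid fourth moment of $a_{ik}$ is at most
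$$9^rE\big[\{E(a_{ik}^2\mid\bm X_B)\}^2\big]\le9^rEa_{ik}^4 .$$
The total error is thus bounded by a constant times
$$\sum_{k\le r}\Big\{\Big(\sum_iEa_{ik}^2\Big)^{1/2}\Big(\sum_iEa_{ik}^4\Big)^{1/2}+\sum_iEb_{ik}^2\Big\},$$
which tends to zero.
\end{proof}

\begin{proposition}\label{p:struct}
Assume Condition \ref{c:stable}. Every subsequence contains a subsequence along which there are at most countably many variables $G_j$, in chaoses of fixed orders $d_j\ge1$, and a function $\Psi\in L^2(\gamma)$ with the following properties. The sequence $G=(G_j)$ converges to $\xi$ in finite-dimensional distributions and in all moments, and
\begin{equation}\label{eq:approx}
\|f-Q(G)\|\to\|\Psi(\xi)-Q(\xi)\|\quad\text{for every polynomial }Q .
\end{equation}
\end{proposition}

\begin{proof}
Fix a free ultrafilter $\mathcal U$ containing the given subsequence. Let $\mathcal K_k$ be the Hilbert space ultraproduct of the $k$th chaoses. Its elements are $L^2$-bounded sequences, modulo null ones, with inner product $\lim_{\mathcal U}E(uu')$. Put $\mathcal K_{\le k}=\bigoplus_{l\le k}\mathcal K_l$. By (F2), multiplication is a well-defined continuous map $\mathcal K_{\le k}\times\mathcal K_{\le l}\to\mathcal K_{\le k+l}$.

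For $k\ge1$, call $u\in\mathcal K_k$ \emph{primitive} if it is orthogonal to all products $u'u''$ with $u'\in\mathcal K_l$, $u''\in\mathcal K_{k-l}$ and $0<l<k$. Choosing near-maximizers $u',u''$ for each $n$ shows that a primitive satisfies $\lim_{\mathcal U}\kappa(u)=0$.

Give a primitive of order $l$ the weight $l$. We claim that polynomials in primitives of weighted degree at most $k$ are dense in $\mathcal K_{\le k}$. This is clear for $k=0$. By induction, their closure contains $\mathcal K_{\le k-1}$ and all the products $u'u''$ above. It also contains the primitives of order $k$. An element of $\mathcal K_{\le k}$ orthogonal to this closure is therefore a primitive of order $k$. It is then orthogonal to itself, which proves the claim.

For each $m$, choose a polynomial in primitives within distance $1/m$ of $\sum_{k\le m}f_k$. Countably many primitives are involved. By Gram-Schmidt orthogonalization within each order, these polynomials can be written as $Q_m(G)$ with orthonormal primitives $G_j$. Pass to a subsequence along which the countably many quantities $\kappa(G_j)$, $E(G_jG_{j'})$ and $\|\sum_{k\le m}f_k-Q_m(G)\|$ converge to their $\mathcal U$-limits. Then $G\dto\xi$ by (F3) and (F4), and the moments converge by (F2).

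By \eqref{eq:tight}, $\lim_m\limsup_n\|f-Q_m(G)\|=0$. Also $\|Q_m(G)-Q(G)\|\to\|Q_m(\xi)-Q(\xi)\|$ for every polynomial $Q$. It follows that $(Q_m)$ is a Cauchy sequence in $L^2(\gamma)$ and that its limit $\Psi$ satisfies \eqref{eq:approx}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rep}]
Take $G$ and $\Psi$ from Proposition \ref{p:struct}. Applying \eqref{eq:approx} to constants shows that $\Psi$ has mean $0$ and variance $1$. Given a design, pass to a subsequence along which all the limits
$$\Sigma_{jj'}=\lim E\{G_j(Z^1)G_{j'}(Z^2)\}$$
exist. This is the limiting covariance of $E\{G(Z^1)\mid Z'\}$, so $0\preceq\Sigma\preceq I$. If $R=\rho I$, the expectation equals $\rho^{d_j}E(G_jG_{j'})$, which gives the stated $\Sigma$ for $\mathcal E_t$.

Each $G_j(Z^l)$ is an asymptotically normal element of a fixed chaos. By (F4), $(G(Z^l))_{l\le q}\dto(\zeta+\eta^l)_{l\le q}$. Approximating $\Psi$ by polynomials and using \eqref{eq:approx}, we obtain
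$$(f(Z^l))_{l\le q}\dto(\Psi(\zeta+\eta^l))_{l\le q}.$$
By Proposition \ref{p:inv} and \eqref{eq:tight}, $(T(\bm X^{*l}))_{l\le q}$ has the same limit. For $q=1$ no further subsequence is needed, and $T\dto\Psi(\xi)$. Since the second moments also converge, $T^2$ is uniformly integrable. Proposition \ref{p:avg} completes the proof.
\end{proof}

Expand $\Psi=\sum_\beta c_\beta h_\beta$ in orthonormal Hermite polynomials, and write $\beta\cdot d=\sum_j\beta_jd_j$. Put $L=\sum_jL_j$, where $L_j=d_j(\partial_j^2-x_j\partial_j)$. The semigroup $M_s=e^{sL}$ satisfies $M_sh_\beta=e^{-s\beta\cdot d}h_\beta$ and Mehler's formula
$$M_s\Psi(x)=E\,\Psi\Big(\big(e^{-sd_j}x_j+(1-e^{-2sd_j})^{1/2}\xi_j\big)_j\Big).$$
In $\mathcal E_t$, with $e^{-2s}=1-t/2$, the conditional mean and variance in \eqref{eq:lim} are therefore $M_s\Psi$ and $M_s(\Psi^2)-(M_s\Psi)^2$, evaluated at a point with law $\gamma$.

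\begin{proof}[Proof of Theorem \ref{t:main}]
Under Condition \ref{c:lind}, Proposition \ref{p:inv} and (F3) show that three statements are equivalent: $T_k$ is asymptotically normal, $f_k$ is asymptotically normal, and $\kappa(f_k)\to0$.

\emph{(iii) implies (iv).} Let $u$ and $w$ be as in the definition of $\delta_n$. They depend on disjoint coordinates, so $\|uw\|\le1$. For the same reason $u_lw_m$ is a Hoeffding component of order $l+m$, and its Gaussian image is the product of the images of $u_l$ and $w_m$. Hence
$$\delta_n\le\sum_{k=2}^rk\,\kappa(f_k)+\Big(\sum_{k>r}\|T_k\|^2\Big)^{1/2}.$$
Let $n\to\infty$ and then $r\to\infty$.

\emph{(iv) implies (iii).} The kernel of $f_k$ is supported on tensors whose factors come from distinct summands of $\mathfrak H$. By \eqref{eq:triple}, in computing $\kappa(f_k)$ we may take $u'$ and $u''$ to be the images of statistics $u=u_l$ and $w=w_{k-l}$. Terms with overlapping index sets contribute nothing, so
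$$E(f_ku'u'')=\sum_{B\cap B'=\emptyset}E\big(Tu^{(B)}w^{(B')}\big).$$
For a uniformly random subset $A$, the event $\{B\subset A,\ B'\subset A^c\}$ has probability $2^{-k}$ when $B$ and $B'$ are disjoint. The sum is therefore $2^k$ times the average over $A$ of $E\{T\,E(u\mid\bm X_A)\,E(w\mid\bm X_{A^c})\}$. Thus $\kappa(f_k)\le2^k\delta_n$.

\emph{(iii) implies (i).} Work along a subsequence given by Proposition \ref{p:struct}. By \eqref{eq:approx}, $(f,G_1,\ldots,G_m)\dto(\Psi(\xi),\xi_1,\ldots,\xi_m)$. By (F4), applied along a further subsequence, and by \eqref{eq:tight}, this limit is Gaussian. So $E\{\Psi(\xi)\mid\xi_1,\ldots,\xi_m\}$ is linear for every $m$, and $\Psi$ is linear. For any design, \eqref{eq:lim} now gives $\bT\dto N(0,v)$ and $\hV\pto v$ along a further subsequence, where $v=\lim v_n$. The initial subsequence was arbitrary, so (i) follows.

\emph{(i) implies (ii).} This follows from Proposition \ref{p:check}(ii).

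\emph{(ii) implies (iii).} We first prove Condition \ref{c:lind}. In $\mathcal E_t$ put $\rho=1-t/2$, $V^*=\Var\{T(\bm X^*)\mid\bm C\}$ and
$$c_n=E(V^*)=\sum_k(1-\rho^k)\|T_k\|^2 .$$
Fix $\e>0$. By \eqref{eq:tight} we can choose $t$ so small that $4\limsup c_n<\e^2$. Statement (ii) gives $V^*-c_n\pto0$. Since $V^*\ge0$, it follows that $E|V^*-c_n|=2E(c_n-V^*)_+\to0$.

Define
$$Y_i=\int\{T(\bm x_{-i},X_i)-T(\bm x_{-i},X_i')\}\prod_{j\ne i}\mu_j(dx_j),$$
which is independent of $m_i$. Given $\bm C$, the signs recording which member is drawn from each cluster of size two are centered and orthonormal. The $i$th sign has covariance $Y_i/2$ with $T(\bm X^*)$. Bessel's inequality gives $\sum_{i:\,m_i=2}Y_i^2\le4V^*$. Consequently
$$t\sum_iE(Y_i^2-\e^2)_+\le E(4V^*-\e^2)_+\to0 .$$

For $0\le\lambda\le1$, the operator $N_\lambda=\prod_j\{\lambda I+(1-\lambda)E_j\}=\sum_k\lambda^k\Pi_k$ is Markov and preserves the law of $\bm X$. Since $E(\mu_j\mid X_j)=\rho\delta_{X_j}+(1-\rho)P_j$, we have $E(Y_i\mid\bm X)=\rho^{-1}D_iN_\rho T$. Hence
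$$D_iN_{1/2}T=\rho\,N_{1/(2\rho)}E(Y_i\mid\bm X).$$
By Jensen's inequality, $\sum_iE\{(D_iN_{1/2}T)^2-\e^2\}_+\to0$. This conclusion does not involve $t$ and holds for every $\e>0$. Also $\sum_i\|D_iN_{1/2}T\|^2=\sum_kk4^{-k}\|T_k\|^2=O(1)$. Thus $(D_iN_{1/2}T)_i$ is negligible. Applying $2^k\Pi_k$ shows that $(D_iT_k)_i$ is negligible, which is Condition \ref{c:lind}.

Theorem \ref{t:rep} now applies. Along the subsequence it provides, (ii) shows that $M_s(\Psi^2)-(M_s\Psi)^2$ is almost surely constant for each $s\in(0,\frac12\log2)$. By Proposition \ref{p:rigid} below, $\Psi(x)=\sum_jc_jx_j$. Projecting \eqref{eq:approx} on the $k$th chaos gives
$$\lim_m\limsup_n\Big\|f_k-\sum_{j\le m,\ d_j=k}c_jG_j\Big\|=0 .$$
So $f_k$ is asymptotically normal along this subsequence. The initial subsequence was arbitrary, and (iii) follows.
\end{proof}

The proof of the next proposition combines Bochner's identity \citep[see][]{BGL} with the Riccati equation for a function whose gradient has constant length, a device familiar from the theory of isoparametric hypersurfaces.

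\begin{proposition}[Rigidity]\label{p:rigid}
Let $\Psi\in L^2(\gamma)$ and $s_0>0$. If $M_s(\Psi^2)-(M_s\Psi)^2$ is almost surely constant for each $s\in(0,s_0)$, then $\Psi$ is affine.
\end{proposition}

\begin{proof}
Put $g=M_s\Psi$, $\nabla_j=\sqrt{d_j}\,\partial_j$ and $\Lambda={\rm diag}(d_j)$. Write $g_i=\nabla_ig$, $g_{ij}=\nabla_i\nabla_jg$, $g_{ijk}=\nabla_i\nabla_j\nabla_kg$ and $H=(g_{ij})$.

The Hermite coefficients of $g$ carry the factor $e^{-s\beta\cdot d}$, whereas applying $\nabla$, $\Lambda\nabla$ or $L$ costs only a power of $\beta\cdot d$. So all tensors below, and their partial derivatives, have square-integrable Hilbert-Schmidt norms and are differentiable in $s$ in $L^2$. In particular, they are locally absolutely continuous on almost every line parallel to a coordinate axis, and the product rule holds almost everywhere. The tensor contractions below converge absolutely by the Cauchy-Schwarz inequality.

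\emph{Step 1: $|\nabla g|^2$ is constant.} For small $u>0$, the hypothesis at $s$ and at $s+u$ shows that $M_u(g^2)-(M_ug)^2$ is constant. Let $\varphi$ be a smooth compactly supported function of finitely many coordinates, minus its mean. Then, as $u\downarrow0$,
$$0=E\Big[g^2\,\frac{M_u\varphi-\varphi}u\Big]-E\Big[\varphi\,\frac{(M_ug)^2-g^2}u\Big]\longrightarrow E(g^2L\varphi)-2E(\varphi gLg)=2E(\varphi|\nabla g|^2).$$
The last identity holds for polynomials $g$, and it extends by approximation because $\varphi$ and $L\varphi$ are bounded. Hence $|\nabla g|^2$ is almost surely constant for each $s\in(0,s_0)$. Differentiating in $s$ shows that $\langle\nabla g,\nabla Lg\rangle$ is almost surely constant as well. Now fix $s$.

\emph{Step 2: two differential identities.} Differentiating the constant $\sum_ig_i^2$ once and then twice gives
\begin{equation}\label{eq:ric}
\sum_ig_ig_{ij}=0\quad\text{and}\quad\sum_ig_ig_{ijk}=-(H^2)_{jk}.
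\end{equation}
Since $L_j=\nabla_j^2-\sqrt{d_j}\,x_j\nabla_j$, it follows that $\langle\nabla g,L_j\nabla g\rangle=-(H^2)_{jj}$. The series $\sum_jL_j\nabla g$ converges in $L^2$ to $L\nabla g=\nabla Lg+\Lambda\nabla g$. Summing over $j$ and using Step 1, we find that
\begin{equation}\label{eq:boch}
\tr H^2+\sum_jd_jg_j^2=-\langle\nabla g,\nabla Lg\rangle\quad\text{is constant.}
\end{equation}

\emph{Step 3: the Hessian vanishes.} Apply $\nabla_i$ to \eqref{eq:boch}, multiply by $g_i$ and sum over $i$. By \eqref{eq:ric},
$$0=2\sum_{j,k}g_{jk}\sum_ig_ig_{ijk}+2\sum_jd_jg_j\sum_ig_ig_{ij}=-2\,\tr H^3 .$$
Apply the same operation to the identity $\tr H^3=0$. This gives
$$0=3\sum_{j,k}(H^2)_{jk}\sum_ig_ig_{ijk}=-3\,\tr H^4 .$$
The matrix $H$ is symmetric, so $H=0$ almost surely. Therefore $c_\beta=0$ whenever $\sum_j\beta_j\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:transfer}]
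(i) Validity for clusters of size one gives $T\dto N(0,1)$. Conversely, suppose $T\dto N(0,1)$. Work along a subsequence from Proposition \ref{p:struct} on which every $\|T_k\|$ converges. Then $\Psi(\xi)\sim N(0,1)$. By \eqref{eq:lim}, it suffices to prove that $\Psi$ is linear.

For $\rho\in[1/2,1)$, \eqref{eq:vn} and Theorem \ref{t:rep} give $\sum_{k\ge1}\rho^k\|T_k\|^2\to\sum_\beta c_\beta^2\rho^{\beta\cdot d}$. Comparing power series, we get $\sum_{\beta\cdot d=k}c_\beta^2\le\omega_k$. Let $\Psi_{(k)}$ be the part of $\Psi$ with $\sum_j\beta_j=k$. As $d_j\ge1$, for every $\e>0$ there is a constant $C_\e$ such that
$$\|\Psi_{(k)}\|^2\le\sum_{l\ge k}\omega_l\le C_\e^2\e^{2k}/k!\quad\text{for all }k\ge1.$$

Let $e$ be a finitely supported unit vector, and put $\ell_y=\exp(y\langle e,\xi\rangle-y^2/2)$. With $h_k$ the orthonormal Hermite polynomial of degree $k$,
$$\phi(y):=E\{\Psi(\xi)\ell_y\}=\sum_{k\ge1}\frac{a_ky^k}{k!},\qquad a_k=\sqrt{k!}\,E\{\Psi(\xi)h_k(\langle e,\xi\rangle)\},\qquad|a_k|\le C_\e\e^k .$$
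So $\phi(y)/y$ is an entire function of exponential type zero. For real $y$ and $\lambda$, Jensen's inequality under the density $\ell_y$ gives
$$\lambda\phi(y)\le E(\ell_y\log\ell_y)+\log Ee^{\lambda\Psi(\xi)}=\frac{y^2+\lambda^2}2 .$$
Taking $\lambda=\pm y$ shows that $|\phi(y)/y|\le1$ on the real line. By Bernstein's inequality \citep[Chapter 11]{Boas}, an entire function of exponential type zero that is bounded on the real line is constant. Thus $a_k=0$ for $k\ge2$. As $e$ varies, the variables $h_k(\langle e,\xi\rangle)$ span a dense subspace of the $k$th chaos. Hence $\Psi_{(k)}=0$ for $k\ge2$.

(ii) Let each $X_i$ consist of three independent fair signs, and let $W_1,W_2,W_3$ be the normalized sums of the three coordinates. With $a=\sqrt c$, put
$$T=W_1\cos(aW_3)+W_2\sin(aW_3).$$
The remark after Proposition \ref{p:avg} applies. The limit of $T$ is $N(0,1)$, as one sees by conditioning on the third coordinate. In $\mathcal E_t$, with $\rho=1-t/2$,
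$$\sum_{k\ge1}\rho^k\|T_k\|^2=v_n\to\rho\,E\cos\{a(\eta_3^1-\eta_3^2)\}=\rho e^{-c(1-\rho)}.$$
Therefore $\omega_k=e^{-c}c^{k-1}/(k-1)!$, and $(k!\,\omega_k)^{1/k}\to c$.

In $\mathcal E_1$, put $\chi_1=\zeta_1\cos(a\zeta_3)+\zeta_2\sin(a\zeta_3)$ and $\chi_2=\zeta_2\cos(a\zeta_3)-\zeta_1\sin(a\zeta_3)$. These are independent $N(0,1/2)$ variables. The conditional variance in \eqref{eq:lim} equals
$$\tfrac12+\chi_1^2\Var\{\cos(a\eta_3)\}+\chi_2^2\Var\{\sin(a\eta_3)\},$$
which exceeds one with positive probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:size}]
Let each $X_i$ consist of $q+1$ independent fair signs, with normalized sums $W_0,\ldots,W_q$. The two members of a cluster share the last $q$ signs and have opposite first signs. Put $B_{j/(2q)}=(W_1+\cdots+W_j)/\sqrt{2q}$ for $1\le j\le q$. Let $\tau$ be the first of the times $s=j/(2q)$ at which $|B_s|>z_{1-\alpha/2}\sqrt s$, and let $\tau=1/2$ if there is none. Define
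$$T=B_\tau+\sqrt{1-\tau}\,W_0 .$$
The remark after Proposition \ref{p:avg} applies. In the limit, $B$ is a Brownian motion observed on a grid and $\tau$ is a stopping time. By the strong Markov property, the limit of $T$ has the law of Brownian motion at time $1$, which is $N(0,1)$.

Given $\bm C$, the sums $W_1,\ldots,W_q$ are fixed, and $W_0$ is a normalized sum of $n$ independent fair signs. So the conditional law of $T(\bm X^*)$ is asymptotically normal, $\bT=B_\tau$ and $\hV=\tau\ge1/(2q)$. By optional stopping, $\lim v_n=\lim E(\tau)>0$. The rejection probability tends to
$$P\Big(\max_{j\le q}j^{-1/2}|\xi_1+\cdots+\xi_j|>z_{1-\alpha/2}\Big).$$
By the law of the iterated logarithm, this is at least $1-b$ when $q$ is large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:wmw}]
Given the labels, the remainder in the two-sample H\'ajek projection of $\widehat p^*$ has second moment at most $1/(m_1^*m_2^*)$. Binomial concentration of $m_2^*$ then shows that $\sqrt n(\widehat p^*-p)-n^{-1/2}\sum_i\psi(X_i^*)\to0$ in $L^2$. Put $\sigma^2=E(\psi^2)>0$ and $T=\sqrt n(\widehat p^*-p)/\sigma$. Proposition \ref{p:check}(i) applies. Also $\delta_n\to0$, since a sum of functions of single observations is orthogonal to every product $uw$. Finally, $v_n\to\Var\{\mu_1(\psi)\}/\sigma^2>0$.

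The estimator $n\widehat\sigma^{*2}$ is consistent for $\sigma^2$ \citep{BM}. When nonzero it is at most $n/m_1^*+n/m_2^*$, so it is uniformly integrable and converges in $L^1$. Theorem \ref{t:main} gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:runs}]
Given the group sizes, $N$ has mean $1+2m_1^*m_2^*/n$ and variance $2m_1^*m_2^*(2m_1^*m_2^*-n)/\{n^2(n-1)\}$. Hence $E(T)=0$ and $E(T^2)\to1$. Since $|\Delta_iT|\le Cn^{-1/2}$, Proposition \ref{p:check}(i) applies.

The second differences of $2m_1^*m_2^*/n$ are at most $4/n$ in absolute value, and $|\Delta_i\Delta_jN|\le4$. Moreover, $\Delta_i\Delta_jN=0$ unless one of $Y_i,Y_i'$ and one of $Y_j,Y_j'$ fall in the same gap of the sample $(Y_k)_{k\ne i,j}$. Let $\nu_i$ be the number of such $j$. Each of them has a value lying no further from $Y_i$ or $Y_i'$ than the third unprimed value on that side. The order of the $2n$ values is a uniformly random permutation, so $\nu_i$ has exponential tails uniformly in $n$. Bounding the operator norm by the largest absolute row sum gives
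$$E\|\bm J\|_{\rm op}^2\le\frac Cn\Big\{1+\Big(\sum_iE\nu_i^4\Big)^{1/2}\Big\}=O(n^{-1/2}).$$
Proposition \ref{p:check}(iii) and Theorem \ref{t:main} complete the proof.
\end{proof}

\end{document}
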